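\documentclass[11pt,a4paper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\la}{\lambda}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sW}{\mathsf{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Row}{Row}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
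\newtheorem{example}[theo]{Example}

\begin{document}

\title{Real and structured distances to polynomial matrices of bounded rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P(\la)$ be a polynomial matrix of degree at most $d$ that is real, or has one of the classical symmetry structures. We study its distance to the polynomial matrices of the same class with degree at most $d$ and normal rank at most $r$. A lower bound for this distance, and also for the unstructured complex distance, is the largest error $\eps_r(P)$ made when the values of $P(\la)$ on the Riemann sphere are approximated one at a time by matrices of rank at most $r$. We prove the upper bound $C\|P\|^{1-\theta}\eps_r(P)^\theta$, where the constant $C$ is not explicit but depends only on $r$ and $d$. The exponent is $\theta=1/2$ for real polynomial matrices and $\theta=1/3$ for the complex (skew-)symmetric, (skew-)Hermitian, alternating and (anti-)palindromic structures. For the real symmetry structures we obtain $\theta=1/4$ if $d$ is odd and $\theta=1/6$ if $d$ is even. Hence each of these structured distances is bounded by a fixed power of the unstructured one. Among exponents that are valid for all sizes and degrees, $1/2$ is optimal for real polynomial matrices, and $1/3$ is optimal for the complex symmetric and the Hermitian ones. For block diagonal structure no such exponent exists.
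\end{abstract}

\begin{keyword}
polynomial matrix \sep normal rank \sep structured distance to singularity \sep low rank approximation \sep error bound

\medskip\textit{AMS subject classifications}: 15A18, 15A22, 15A54, 65F55
\end{keyword}

\maketitle

\section{Introduction}

By the Eckart--Young theorem, the Frobenius distance from a constant matrix $X$ to the matrices of rank at most $r$ is $e_r(X)=(\sum_{i>r}\sigma_i(X)^2)^{1/2}$, where $\sigma_i(X)$ are the singular values of $X$. If $X$ is real, symmetric or Hermitian, a best approximation can be chosen with the same property, so preserving the structure costs nothing. Neither fact survives for polynomial matrices. The truncated singular value decompositions of the values of $P(\la)$ do not form a polynomial matrix, and the nearest structured polynomial matrix of low rank may be much farther away than the nearest unstructured one. This paper asks how much farther it can be.

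Dmytryshyn, Dopico and Van Dooren \cite{DDV} described the set $\CC[\la]^{m\times n}_{d,r}$ of $m\times n$ polynomial matrices of degree at most $d$ and normal rank at most $r$ by means of $rd+1$ families of minimal rank factorizations. They named nearness problems and structured polynomial matrices as natural continuations of their work. Factorizations have since led to algorithms for the nearest polynomial matrix of bounded rank, both in the unstructured case \cite{DDDG} and in the skew-symmetric case \cite{DDH}. The best known special case is the distance from a square pencil to singularity, introduced by Byers, He and Mehrmann \cite{BHM}. Numerical methods for it can be found in \cite{DNN,GLM}, and a survey in \cite{NP}.

These methods search for local minimizers, so what they deliver is an upper bound. The standard lower bound goes back to \cite{BHM}. It is the maximum $\eps_r(P)$ of $e_r(P(\la))$, suitably normalized, over the Riemann sphere, and its evaluation is a problem in only two real variables. For pencils with symmetry structures, lower bounds from structured backward errors and upper bounds from common null vectors are given in \cite{PS}. For dissipative Hamiltonian pencils, where semidefiniteness forces a common null vector, the structured distance is characterized in \cite{MMW}. In general, the \L ojasiewicz inequality \cite{BCR} bounds a structured distance by some power of $\eps_r(P)$, but that power may tend to zero as the size or the degree grows. This really happens for a structure as simple as the block diagonal one (Example \ref{ex.block}). We know of no earlier result that excludes it for real, symmetric or Hermitian pencils.

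Our main result, Theorem \ref{thm.main}, excludes it for all the classical structures of \cite{MMMM}, in every size, degree and rank. Let $\delta_r(P)$ be the distance from $P(\la)$ to $\CC[\la]^{m\times n}_{d,r}$, and let $\delta_r^{\cS}(P)$ be the distance to the elements of this set that lie in the class $\cS$ of $P(\la)$. We prove that
\[
\eps_r(P)\le\delta_r(P)\le\delta_r^{\cS}(P)\le C(r,d)\,\|P\|^{1-\theta}\,\eps_r(P)^{\theta},
\]
with the following exponents.
\begin{center}
\begin{tabular}{lll}
\hline
class $\cS$ & $\theta$ & optimality of $\theta$\\
\hline
real & $1/2$ & optimal\\
complex symmetric; the six $*$-structures & $1/3$ & optimal\\
the other five complex structures & $1/3$ & not decided\\
the six real structures, $d$ odd & $1/4$ & not decided\\
the six real structures, $d$ even & $1/6$ & not decided\\
\hline
\end{tabular}
\end{center}
Here ``optimal'' means that no larger exponent is valid for all sizes and degrees, whatever the constants. Thus symmetry changes the answer: the square root that holds for real polynomial matrices must be replaced by a cube root for Hermitian ones.

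The same bounds hold with $\delta_r(P)$ in place of $\eps_r(P)$. In particular, for $\|P\|=1$ the real distance is at most a constant times the square root of the complex distance. This is sharp already for $20\times20$ pencils. For symmetric and Hermitian polynomial matrices over $\CC$, we only locate the best exponent of this second comparison in $[1/3,1/2]$. The constant $C(r,d)$ comes from a transfer argument and is not explicit.

The proof starts from a generic projection of a pencil onto an $r\times r$ pencil, a device used in \cite{HMP,KP} to compute eigenvalues of singular pencils. The projection yields a rational approximate basis of the left null space. We then apply the maximal volume principle \cite{GT}, with a threshold $\tau$, to its residues. The discarded residues contribute an error of order $\tau$. Over $\CC$, the retained ones span a subspace that is isotropic up to $\eps_r(P)/\tau^2$, and balancing the two errors gives the cube root. Over $\RR$, conjugate poles must be retained or discarded together, which requires a regularized volume. Higher degrees are reduced to pencils by the block Kronecker linearizations of \cite{DLPV,DPV}. Even degrees need a further argument that preserves the rank of the pencil at one point.

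Section \ref{sec.prelim} fixes the notation and recalls the linearizations. Section \ref{sec.null} constructs the subspaces just mentioned. Section \ref{sec.main} proves the main result and the optimality statements, and Section \ref{sec.concl} lists the questions that remain open.

\section{Preliminaries}\label{sec.prelim}

Throughout, $\FF$ is $\RR$ or $\CC$, and $\FF[\la]^{m\times n}_d$ is the space of $m\times n$ polynomial matrices of degree at most $d$. For constant matrices and vectors, $\|\cdot\|$ is the Frobenius norm, $X^+$ is the Moore--Penrose inverse, and $\Row(X)$ is the row space. For $P(\la)=\sum_{i=0}^dP_i\la^i$ we put $\|P\|=(\sum_i\|P_i\|^2)^{1/2}$, as in \cite{DDV}. We identify $P(\la)$ with the homogeneous form
\[
P(\zz)=\sum_{i=0}^dP_i\,z_0^{d-i}z_1^i,\qquad \zz=(z_0,z_1)\in\CC^2,
\]
so that $P(\la)=P(1,\la)$. The normal rank of $P(\la)$ is $\max_\zz\rank P(\zz)$.

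\subsection{Structures and distances}

Let $\star$ be the transpose $T$ or, if $\FF=\CC$, the conjugate transpose $*$. Let $P^\star$ be the polynomial matrix with coefficients $P_i^\star$. Given a real $2\times2$ matrix $J$ that is the identity or an orthogonal reflection, we put $P^\dagger(\zz)=P^\star(J\zz)$. Then $P^{\dagger\dagger}=P$ and $(PQ)^\dagger=Q^\dagger P^\dagger$.

\begin{deff}
Let $\varsigma=\pm1$. A square polynomial matrix is \emph{structured} if $P^\dagger=\varsigma P$. The space of all such $P(\la)\in\FF[\la]^{m\times m}_d$ is a \emph{classical structure} if $J$ is one of
\[
\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad
\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
\end{deff}

These three choices give the $\star$-(skew-)symmetric, the $\star$-even and $\star$-odd, and the $\star$-(anti-)palindromic polynomial matrices. There are twelve classical structures over $\CC$ and six over $\RR$. We allow general reflections $J$ so that a structured pencil stays structured after a real rotation of $\zz$. A structured polynomial matrix satisfies
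\begin{equation}\label{eq.iota}
P(\zz)^\star=\varsigma P(\iota\zz),\qquad\text{where $\iota\zz=J\zz$ if $\star=T$, and $\iota\zz=J\bar\zz$ if $\star=*$.}
\end{equation}

We fix a real unit vector $\zz_*$ with $J\zz_*=\zz_*$, and real orthonormal coordinates $\alpha(\zz),\ell(\zz)$ with $\alpha(\zz_*)=1$ and $\ell(\zz_*)=0$. Then $\ell^\dagger=\pm\ell$, and a structured pencil can be written as
\begin{equation}\label{eq.B}
A(\zz)=\alpha(\zz)B+\ell(\zz)B',\qquad B=A(\zz_*),\quad B^\star=\varsigma B,\quad B'^\star=\pm B'.
\end{equation}

\begin{deff}
Let $\cS$ be a real linear subspace of $\CC[\la]^{m\times n}_d$ and let $P(\la)\in\cS$. We define
\[
\eps_r(P)=\max_{\|\zz\|=1}e_r(P(\zz)),\quad
\delta_r(P)=\dist\bigl(P,\CC[\la]^{m\times n}_{d,r}\bigr),\quad
\delta_r^{\cS}(P)=\dist\bigl(P,\cS\cap\CC[\la]^{m\times n}_{d,r}\bigr).
\]
\end{deff}

Since $\|E(\zz)\|\le\|E\|$ for every polynomial matrix $E$ and every unit vector $\zz$, we have
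\begin{equation}\label{eq.lower}
\eps_r(P)\le\delta_r(P)\le\delta_r^{\cS}(P)\le\|P\|.
\end{equation}

\subsection{Linearizations}

The next lemma is a qualitative form of the backward error analyses in \cite{DLPV,DPV}. We prove it because we need it for all the structures above and need the ranks at every point. In this subsection, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $m$, $n$ and $d$.

\begin{lem}\label{lem.lin}
Let $\cS$ be $\RR[\la]^{m\times n}_d$, or a classical structure with $d$ odd. Let $P(\la)\in\cS$ with $\|P\|\le2$. There are an integer $p\ge0$ and a pencil $A(\la)$ of the same class as $P(\la)$, with $\|A\|\lesssim1$, such that:
\begin{itemize}
\item[\rm (i)] For every unit vector $\zz$ we have $\rank A(\zz)=p+\rank P(\zz)$ and $e_{r+p}(A(\zz))\lesssim e_r(P(\zz))$. If $p>0$, then $\sigma_p(A(\zz))\gtrsim1$.
\item[\rm (ii)] Let $A'(\la)$ be a pencil of that class such that $\|A'-A\|$ is below a positive constant depending on $m,n,d$. Then there is $Q(\la)\in\cS$ with $\|Q-P\|\lesssim\|A'-A\|$ and $\rank A'(\zz)=p+\rank Q(\zz)$ for all $\zz\neq0$.
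\end{itemize}
The integer $p$ and the size of $A(\la)$ are bounded in terms of $m,n,d$.
\end{lem}

\begin{proof}
If $d=1$, take $A=P$. For $h\ge1$ define
\[
\Lambda(\zz)=\begin{bmatrix}z_0^h&z_0^{h-1}z_1&\cdots&z_1^h\end{bmatrix}\otimes I_m,\qquad
L(\zz)=\left(z_1\begin{bmatrix}I_h\\0\end{bmatrix}-z_0\begin{bmatrix}0\\I_h\end{bmatrix}\right)\otimes I_m .
\]
For $\zz\ne0$, the matrix $L(\zz)$ has full column rank and the rows of $\Lambda(\zz)$ are a basis of its left null space. If $\cS=\RR[\la]^{m\times n}_d$, take $h=d-1$, $p=hm$ and $A=[\,M\ \ L\,]$, where $M$ is a real pencil of bounded norm with $\Lambda M=P$. Otherwise take $h=(d-1)/2$, $p=2hm$ and
\[
A=\begin{bmatrix}M&L\\ \varsigma L^\dagger&0\end{bmatrix},\qquad \Lambda M\Lambda^\dagger=P,\qquad M^\dagger=\varsigma M .
\]
A pencil $M$ of bounded norm with these properties exists. Indeed, $M\mapsto\Lambda M\Lambda^\dagger$ is onto, and any solution can be replaced by $(M+\varsigma M^\dagger)/2$.

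Proof of item (i). Block elimination shows that $\rank A(\zz)-p$ is the rank of $(\Lambda M)(\zz)$, respectively of $(\Lambda M\Lambda^\dagger)(\zz)$, whatever the matrix $M(\zz)$ is. In particular $\sigma_p(A(\zz))>0$, and compactness gives a uniform lower bound. Let $E$ be the error of a best approximation of $P(\zz)$ of rank at most $r$. Subtracting $\Lambda(\zz)^+E$, respectively $\Lambda(\zz)^+E\,\Lambda^\dagger(\zz)^+$, from $M(\zz)$ lowers the rank of $A(\zz)$ to at most $r+p$.

Proof of item (ii). In the structured case we first remove the $(2,2)$ block of $A'$. The map $(X_1,X_2)\mapsto X_1L+L^TX_2$, from pairs of constant matrices to $hm\times hm$ pencils, is onto. It suffices to see this for $m=1$. A pair $(G_0,G_1)$ that annihilates the image under the trace pairing satisfies
\[
\begin{bmatrix}G_1\\0\end{bmatrix}=\begin{bmatrix}0\\G_0\end{bmatrix},\qquad
\begin{bmatrix}G_1&0\end{bmatrix}=\begin{bmatrix}0&G_0\end{bmatrix},
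\]
so the rows of $G_1$ and $G_0$ vanish one after the other. The pencil $L^\dagger$ differs from $L^T$ by signed permutations of rows and columns. Hence every structured pencil has the form $X_1L+L^\dagger X_2$. By symmetrization it then has the form $XL+\varsigma L^\dagger X^\star$, with $X=(X_1+\varsigma X_2^\star)/2$.

Let $M',L',N'$ be the $(1,1)$, $(1,2)$ and $(2,2)$ blocks of $A'$. Congruence by $\left[\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\right]$ turns $N'$ into $N'+XL'+\varsigma L'^\dagger X^\star+XM'X^\star$. By the implicit function theorem, this vanishes for some $X$ with $\|X\|\lesssim\|A'-A\|$. So we may assume $N'=0$.

In both cases, the map $X\mapsto XL$, from forms of degree $h$ and size $m\times(h+1)m$ to forms of degree $h+1$ and size $m\times hm$, is onto. For $m=1$ its kernel is spanned by $\Lambda$ and $(h+1)^2-1=h(h+2)$, and the general map is a direct sum of copies of this one. Thus there is $\Lambda'$ with $\Lambda'L'=0$ and $\|\Lambda'-\Lambda\|\lesssim\|A'-A\|$. Both $\Lambda'(\zz)$ and $L'(\zz)$ still have full rank for all $\zz\ne0$. Take $Q=\Lambda'M'$, respectively $Q=\Lambda'M'\Lambda'^\dagger$.
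\end{proof}

\section{Approximate null spaces of pencils}\label{sec.null}

In this section $A(\la)=A_0+\la A_1$ is an $m\times n$ pencil over $\FF$ of normal rank larger than $r\ge1$, and we assume
\begin{equation}\label{eq.standing}
\|A\|\le\kappa,\qquad \eps_r(A)\le\sigma\le1 .
\end{equation}
The constants in $\lesssim$ and $O(\cdot)$ depend only on $m$, $n$ and $\kappa$. To treat even degrees, we will sometimes assume in addition that $A(\la)$ is structured and that, in the notation of \eqref{eq.B},
\begin{equation}\label{eq.even}
\|B^+\|\le\kappa\qquad\text{and}\qquad e_r(A(\zz))\le\sigma\,|\ell(\zz)|\quad\text{for all }\zz .
\end{equation}
A real rotation of $\zz$ preserves the norm of a pencil and all these hypotheses.

A pencil has normal rank at most $r$ if its coefficients map a subspace $\cY$ of row vectors into a subspace $\cW$ with $\dim\cY-\dim\cW\ge m-r$. Our goal is to find subspaces for which this holds approximately, in a way that is compatible with the structure.

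We begin with an approximate basis of the left null space. For real matrices $U=[\,I_r\ \ U'\,]$ of size $r\times m$ and $V=[\,I_r\ \ V'\,]^T$ of size $n\times r$, define
\begin{equation}\label{eq.Y}
Y(\la)=\begin{bmatrix}0&I_{m-r}\end{bmatrix}\bigl(I_m-A(\la)V(UA(\la)V)^{-1}U\bigr),\qquad
Z=\begin{bmatrix}-U'\\ I_{m-r}\end{bmatrix}.
\end{equation}
Since $UZ=0$, we have $Y(\la)Z=I_{m-r}$.

\begin{lem}\label{lem.sketch}
There is a constant $C\ge1$, depending only on $m$ and $n$, with the following property. For every complex $m\times n$ pencil $A(\la)$ of normal rank larger than $r$, after a suitable real rotation of $\zz$, there are real $U',V'$ of norm at most $C$ such that $UA(\la)V$ is regular and:
\begin{itemize}
\item[\rm (i)] If $|\la|\ge C$, then $\|Y(\la)\|\le C$ and $\|Y(\la)A(\la)\|\le C\,e_r(A(\la))$.
\item[\rm (ii)] For each pole $\mu$ of $Y(\la)$ there is $\varrho_\mu\in(0,1]$ such that, for $0<|\la-\mu|\le\varrho_\mu$,
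\[
\|(\la-\mu)Y(\la)\|\le C\varrho_\mu,\qquad
\|(\la-\mu)Y(\la)A(\la)\|\le C\varrho_\mu\,e_r(A(\la)).
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $\Phi(\la)$ be the vector of all $r\times r$ minors of $A(\la)$, and let $f=\det(UAV)$. By the Cauchy--Binet formula, $f$ is a linear combination of the entries of $\Phi$. The coefficients are the products of a maximal minor of $U$ and a maximal minor of $V$. As polynomials in the entries of $U'$ and $V'$, these coefficients are linearly independent and have degree at most one in each entry.

By Cramer's rule, the entries of $fY$ are also linear combinations of the entries of $\Phi$. The entries of $fYA$ are bordered determinants of $UAV$, so they are linear combinations of the minors of $A$ of order $r+1$. Those minors are bounded by $\sigma_{r+1}(A(\la))\|\Phi(\la)\|$. Hence, for a constant $C'$ that depends only on the sizes and on $\|U\|$ and $\|V\|$,
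\begin{equation}\label{eq.ratio}
\|Y(\la)\|\le C'\,\frac{\|\Phi(\la)\|}{|f(\la)|},\qquad
\|Y(\la)A(\la)\|\le C'\,\frac{\|\Phi(\la)\|}{|f(\la)|}\,e_r(A(\la)).
\end{equation}

For fixed $m,n,r$, the lemma is a first order sentence about ordered fields. By the Tarski--Seidenberg principle \cite{BCR}, it is enough to prove it over the real closed field $\mathsf R$ of real Puiseux series in a positive infinitesimal $t$, with $\mathsf C=\mathsf R(\mathrm i)$ in place of $\CC$. The inequalities \eqref{eq.ratio} remain valid there. We show that each single pencil over $\mathsf C$ satisfies the conclusion with some real number $C$. Then $C=1/t$ works for all of them.

Let $\KK\subset\CC$ be a countable algebraically closed field that contains the coefficients of all the series in $A_0$ and $A_1$. Let $\mathsf K\subset\mathsf C$ be the field of Puiseux series over $\KK$. Choose the entries of $U'$ and $V'$ to be real numbers that are algebraically independent over $\KK$. Then $f$ arises from $\Phi$ by a linear functional that does not vanish on any nonzero vector over $\KK$ or over $\mathsf K$.

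Write $\Phi(\zz)=t^{q_0}(\Phi_0(\zz)+\cdots)$ with $\Phi_0\ne0$, where the dots stand for positive powers of $t$. Then $f(\zz)=t^{q_0}(f_0(\zz)+\cdots)$ with $f_0\ne0$. After a rotation with rational entries, $f_0(0,1)\neq0$. So $\|\Phi(\la)\|/|f(\la)|$ is bounded by a real number when $|\la|$ exceeds some real number. This proves (i).

For (ii), divide $\Phi$ and $f$ by the greatest common divisor in $\mathsf K[\la]$ of the entries of $\Phi$. This does not affect \eqref{eq.ratio}. A pole $\mu$ of $Y$ is still a root of $f$, while $\Phi(\mu)\ne0$, and therefore $\mu\notin\mathsf K$. Cutting the series $\mu$ at its first coefficient outside $\KK$, we write
\[
\mu=a+t^q\zeta_\mu,\qquad a\in\mathsf K,\qquad \zeta_\mu=\zeta_0+\cdots,\qquad \zeta_0\in\CC\setminus\KK .
\]
Here $q\ge0$ by (i). For a suitable $q_1$ we have
\[
\Phi(a+t^q\zeta)=t^{q_1}(\widetilde\Phi(\zeta)+\cdots),\qquad
f(a+t^q\zeta)=t^{q_1}(\widetilde f(\zeta)+\cdots),
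\]
where $\widetilde\Phi\ne0$ has coefficients in $\KK$, $\widetilde f\ne0$, and $\widetilde f(\zeta_0)=0$.

The root $\zeta_0$ is simple. To see this, factor $\widetilde f$ in the polynomial ring $\KK[\zeta,U',V']$. It has degree at most one in each entry of $U'$ and $V'$, so any repeated irreducible factor lies in $\KK[\zeta]$. By Gauss's lemma, every multiple root of $\widetilde f$ is a root of such a factor, and thus belongs to $\KK$.

It follows that $f(a+t^q\zeta)=t^{q_1}(\zeta-\zeta_\mu)F(\zeta)$, where the coefficients of $F$ are bounded by real numbers and $F(\zeta_\mu)$ is not infinitesimal. So there is a real $c\in(0,1)$ such that $|F(\zeta)|\ge c$ and $\|\Phi(a+t^q\zeta)\|\le t^{q_1}/c$ whenever $|\zeta-\zeta_\mu|\le c$. With $\varrho_\mu=ct^q$ we get
\[
|\la-\mu|\,\frac{\|\Phi(\la)\|}{|f(\la)|}\le c^{-3}\varrho_\mu\qquad\text{for }0<|\la-\mu|\le\varrho_\mu .
\]
Now (ii) follows from \eqref{eq.ratio}.
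\end{proof}

From now on we assume that the rotation has been made. By Lemma \ref{lem.sketch},
\[
Y(\la)=Y_\infty+\sum_\mu\frac{Y_\mu}{\la-\mu},\qquad Y_\infty Z=I,\qquad Y_\mu Z=0 .
\]
There are at most $r$ poles, and they satisfy $|\mu|\le C$, $\|Y_\mu\|\lesssim\varrho_\mu$ and $\|Y_\mu A(\mu)\|\lesssim\sigma\varrho_\mu$. We put $\varrho_\infty=1/C$. If $\FF=\RR$, then $Y(\la)$ is real. Since the disc in item (ii) contains only one pole, we then have
\begin{equation}\label{eq.sep}
\varrho_\mu\le2\,|\operatorname{Im}\mu|\qquad\text{for every nonreal pole }\mu .
\end{equation}

The next lemma shows that the residues are nearly isotropic when $A(\la)$ is structured, however close the poles are to each other.

\begin{lem}\label{lem.gram}
Let $A(\la)$ be structured. Let $y$ and $y'$ be rows of $Y_\mu$ and $Y_{\mu'}$, where each of $\mu,\mu'$ is a pole or $\infty$. Then
\begin{equation}\label{eq.gram}
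|y\,G\,y'^\star|\lesssim\sigma\min\{\varrho_\mu,\varrho_{\mu'}\}
\end{equation}
for $G=A_0$ and $G=A_1$. If \eqref{eq.even} holds, then \eqref{eq.gram} also holds for $G=A_1B^+A_1^\star$, and $\dist(yA_1,\Row(B))\lesssim\sigma\varrho_\mu$.
\end{lem}

\begin{proof}
Put $\varrho=\varrho_\mu$ and $\varrho'=\varrho_{\mu'}$. We have $y=\phi(0)$, where $\phi(\xi)$ is a row of $\xi Y(\mu+\xi)$, or of $Y(1/\xi)$ if $\mu=\infty$. This function is holomorphic for $|\xi|\le\varrho$. Let $\zz$ be the unit vector in the direction of $(1,\mu+\xi)$, respectively $(\xi,1)$. Define $\psi(\xi')$ in the same way for $y'$, and let $\zz'$ be the image under $\iota$ of the corresponding unit vector. By Lemma \ref{lem.sketch} and \eqref{eq.iota}, the vectors $u=\phi(\xi)$ and $x=\psi(\xi')^\star$ satisfy
\[
\|u\|\lesssim\varrho,\quad \|uA(\zz)\|\lesssim\varrho\,e_r(A(\zz)),\qquad
\|x\|\lesssim\varrho',\quad \|A(\zz')x\|\lesssim\varrho'\,e_r(A(\zz')).
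\]
Let $\chi=|\det[\,\zz\ \ \zz'\,]|$ be the chordal distance between the two points. We claim that
\begin{equation}\label{eq.chi}
\chi\,|uGx|\lesssim\sigma\varrho\varrho' .
\end{equation}
For $G=A_i$ this holds because $\chi A_i$ is a combination of $A(\zz)$ and $A(\zz')$ with coefficients of modulus at most one.

Now assume \eqref{eq.even}. Let $(\alpha,\ell)$ and $(\alpha',\ell')$ be the coordinates of $\zz$ and $\zz'$. By continuity we may assume $\ell\ell'\ne0$. Write $uA(\zz)=\ell e$ and $A(\zz')x=\ell'e'$, so that $\|e\|\lesssim\sigma\varrho$ and $\|e'\|\lesssim\sigma\varrho'$. With $w=-uB/\ell$ and $v=-Bx/\ell'$ we have
\[
uB=-\ell w,\quad uB'=\alpha w+e,\qquad Bx=-\ell'v,\quad B'x=\alpha'v+e' .
\]
In particular $\|w\|\lesssim\varrho$ and $\|v\|\lesssim\varrho'$. Put $\gamma=wB^+v=uBx/(\ell\ell')$. Computing $uB'x$ in two ways gives $(\alpha\ell'-\alpha'\ell)\gamma=ex-ue'$, and so $\chi|\gamma|\lesssim\sigma\varrho\varrho'$. Both $A_1$ and $A_1^\star$ are bounded combinations of $B$ and $B'$. Hence $uA_1$ is a bounded multiple of $w$ plus $O(\sigma\varrho)$, and $A_1^\star x$ is a bounded multiple of $v$ plus $O(\sigma\varrho')$. This proves \eqref{eq.chi} for $G=A_1B^+A_1^\star$. It also proves the last assertion of the lemma, because $w\in\Row(B)$.

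Finally, suppose $\varrho\ge\varrho'$ and set $\xi'=0$. The circles $|\xi|=\varrho$ and $|\xi|=\varrho/2$ are at chordal distance $\gtrsim\varrho$ from each other, so $\chi\gtrsim\varrho$ on the whole of one of them. On that circle $|\phi(\xi)Gx|\lesssim\sigma\varrho'$, and the maximum principle gives \eqref{eq.gram}. If $\varrho<\varrho'$, argue in the same way with the variable $\xi'$.
\end{proof}

The following theorem is the central step of the paper. Its number $\tau$ will be the size of the final perturbation.

\begin{theo}\label{thm.select}
Let $0<\tau\le1$ with $\sigma\le\tau^2$. Put $\nu=0$ if $\FF=\CC$ and $\nu=1$ if $\FF=\RR$. There are subspaces $\cY\subseteq\FF^{1\times m}$ and $\cW\subseteq\FF^{1\times n}$ with $\dim\cY-\dim\cW\ge m-r$ such that, for $i=0,1$ and all unit vectors $y,y'\in\cY$ and $w,w'\in\cW$:
\begin{itemize}
\item[\rm (i)] $\dist(yA_i,\cW)\lesssim\tau$;
\item[\rm (ii)] if $A(\la)$ is structured, then $|yA_iy'^\star|\lesssim\sigma/\tau^{2+\nu}$;
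\item[\rm (iii)] if moreover \eqref{eq.even} holds, then $\dist(w,\Row(B))+|wB^+w'^\star|\lesssim\sigma/\tau^{2+3\nu}$.
\end{itemize}
\end{theo}

\begin{proof}
The conclusions are not affected by a real rotation of $\zz$.

\smallskip
\emph{Step 1: blocks.} We arrange the rows of the residues $Y_\mu$ into blocks $b$ of size $|b|\in\{1,2\}$. Each block gets a matrix $T_b$ and a weight $\omega_b$.
\begin{itemize}
\item If $\FF=\CC$ or $\mu$ is real, each row of $Y_\mu$ is a block, with $T_b=\mu$ and $\omega_b=1$.
\item If $\FF=\RR$ and $\mu=x+\mathrm is$ with $s>\tau$, the real and imaginary parts of each row of $Y_\mu$ form a block of size two, with $T_b=\left[\begin{smallmatrix}x&-s\\ s&x\end{smallmatrix}\right]$ and $\omega_b=s$.
\item If $\FF=\RR$ and $\mu=x+\mathrm is$ with $0<s\le\tau$, the real and imaginary parts of each row of $Y_\mu$ form two blocks of size one, with $T_b=x$ and $\omega_b=1$.
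\end{itemize}
Over $\RR$, the poles in the lower half-plane give no further blocks. By \eqref{eq.sep}, the radius of a pole, and over $\RR$ also that of its conjugate, is at most twice the weight of its blocks. Also $\tau^\nu\le\omega_b\lesssim1$.

Let $\sY$ be the matrix formed by all the blocks. Put $\sW=\sY A_1$, $T=\diag(T_b)$ and $D=\diag(\omega_bI_{|b|})$. Then $\sY Z=0$, $\|\sW\|+\|T\|\lesssim1$ and $TD=DT$. The identities $Y_\mu A_0=-\mu Y_\mu A_1+Y_\mu A(\mu)$ give
\begin{equation}\label{eq.shift}
\sY A_0=-T\sW+DT'\sW+DS,\qquad \|T'\|\lesssim\tau,\quad\|S\|\lesssim\sigma,
\end{equation}
where $T'$ collects the imaginary parts $s\le\tau$ that were left out of $T$. Next,
\[
Y(\la)A(\la)=Y_\infty A(\la)+\sum_\mu Y_\mu A_1+\sum_\mu\frac{Y_\mu A(\mu)}{\la-\mu}.
\]
On the circle $|\la|=2C$, the left-hand side and the last sum are $O(\sigma)$. Therefore
\begin{equation}\label{eq.infty}
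Y_\infty A_1=O(\sigma),\qquad Y_\infty A_0=R\,\sW+O(\sigma),
\end{equation}
for a matrix $R$ over $\FF$ with $\|R\|\lesssim1$.

\smallskip
\emph{Step 2: selection.} Let $K\ge1$ be a constant to be fixed in Step 3, and let $\widehat\sW=[\,\sW\ \ \tau D\,]$. For a set $\cB$ of blocks, let $\vol(\cB)$ be the volume spanned by the corresponding rows of $\widehat\sW$, with $\vol(\emptyset)=1$. Choose $\cB$ to maximize
\[
\vol(\cB)\Big/\prod_{b\in\cB}(K\tau)^{|b|}\omega_b .
\]
For any block $b$, let $G_b$ consist of its rows in $\widehat\sW$, projected orthogonally to the rows of the blocks in $\cB\setminus\{b\}$. Let $\vol(G_b)$ be the product of the singular values of $G_b$. By maximality,
\begin{equation}\label{eq.vol}
\vol(G_b)\ge(K\tau)^{|b|}\omega_b\ \text{ if }b\in\cB,\qquad
\vol(G_b)\le(K\tau)^{|b|}\omega_b\ \text{ if }b\notin\cB .
\end{equation}
In what follows, $h$ and $h'$ denote row vectors over $\FF$ that vanish outside the blocks of $\cB$.

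The matrix $G_b$ contains the submatrix $\tau\omega_bI_{|b|}$, so its singular values are at least $\tau\omega_b$. If $b\notin\cB$, they are therefore at most $K^2\tau$. Reading this bound in both parts of $\widehat\sW$, we obtain:
\begin{equation}\label{eq.out}
\text{each row of $\sW$ outside $\cB$ is within $K^2\tau$ of some $h\sW$ with $\|hD\|\le K^2$.}
\end{equation}

\smallskip
\emph{Step 3: the selected rows are robustly independent.} Let $b\in\cB$, and let $h_b$ be the part of $h$ in this block. Then $\|h_bG_b\|\le\|h\widehat\sW\|$ and $\|h_bT_bG_b\|\le\|hT\widehat\sW\|$. If $|b|=1$, then \eqref{eq.vol} gives $\|h_bG_b\|\ge K\tau|h_b|$. If $|b|=2$, the vectors $h_b$ and $h_b(T_b-xI)$ span a rectangle of area $s\|h_b\|^2$, and so
\[
\|h_bG_b\|\,\|h_b(T_b-xI)G_b\|\ge s\|h_b\|^2\vol(G_b)\ge(K\tau\omega_b\|h_b\|)^2 .
\]
Combining these estimates with \eqref{eq.shift} and $\sigma\le\tau$, we get
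\[
K\tau\|hD\|\lesssim\|h\widehat\sW\|+\|hT\widehat\sW\|\lesssim\|h\sY\|+\tau\|hD\|,
\]
with constants that do not depend on $K$. Over $\CC$ all blocks have size one, and we get in the same way $K\tau\|h\|\lesssim\|h\sW\|+\tau\|h\|$. We now fix $K$ so large that the last terms can be absorbed. Then
\begin{equation}\label{eq.indep}
\|hD\|\lesssim\|h\sY\|/\tau,\qquad\text{and}\qquad\|h\|\lesssim\|h\sW\|/\tau\ \text{ if }\FF=\CC .
\end{equation}

\smallskip
\emph{Step 4: the subspaces.} Let $\cY$ consist of all vectors $y=gY_\infty+h\sY$. Since $yZ=g$, it follows from \eqref{eq.indep} that
\begin{equation}\label{eq.coefY}
\|g\|\lesssim\|y\|,\qquad\|hD\|\lesssim\|y\|/\tau .
\end{equation}
In particular, $\dim\cY=m-r+\sum_{b\in\cB}|b|$.

If $\FF=\CC$, let $\cW$ consist of all vectors $h\sW$. If $\FF=\RR$, choose a subset of the rows of $\tau^{-2}D^{-1}\sW$ in $\cB$ that has maximal volume among subsets of all cardinalities, and let $\cW$ be its span. Each chosen row is at distance at least one from the span of the other chosen rows, and each remaining row is at distance at most one from $\cW$. In both cases $\dim\cY-\dim\cW\ge m-r$, and
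\begin{gather}
\dist(h\sW,\cW)\lesssim\tau^2\|hD\|\quad\text{for all }h,\label{eq.nearW}\\
\text{each $w\in\cW$ equals some $h\sW$ with }\|hD\|\lesssim\|w\|/\tau^{1+\nu}.\label{eq.coefW}
\end{gather}
By \eqref{eq.out} and \eqref{eq.nearW}, every row of $\sW$ is within $O(\tau)$ of $\cW$.

\smallskip
\emph{Step 5: the estimates.} For a unit vector $y=gY_\infty+h\sY$, equations \eqref{eq.shift} and \eqref{eq.infty} give
\[
yA_1=h\sW+O(\sigma),\qquad yA_0=-hT\sW+(gR+hDT')\sW+hDS+O(\sigma).
\]
By \eqref{eq.coefY} and \eqref{eq.nearW}, the vectors $h\sW$ and $hT\sW$ are within $O(\tau)$ of $\cW$. The vector $gR+hDT'$ is bounded, so the same is true of $(gR+hDT')\sW$. Finally $\|hDS\|\lesssim\sigma/\tau\le\tau$. This proves (i).

For (ii) and (iii), give the rows of $Y_\infty$ the weight one. By Lemma \ref{lem.gram}, any two rows $u,u'$ of $\sY$ or $Y_\infty$ with weights $\omega,\omega'$ satisfy
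\[
|uGu'^\star|\lesssim\sigma\min\{\omega,\omega'\}\le\sigma\omega\omega'/\tau^\nu .
\]
Hence
\[
|(gY_\infty+h\sY)\,G\,(g'Y_\infty+h'\sY)^\star|\lesssim\frac{\sigma}{\tau^\nu}\,(\|g\|+\|hD\|)(\|g'\|+\|h'D\|).
\]
With $G=A_i$ and \eqref{eq.coefY}, this gives (ii). With $G=A_1B^+A_1^\star$, $g=g'=0$ and \eqref{eq.coefW}, it gives the bound for $|wB^+w'^\star|$ in (iii). The remaining bound follows from $\dist(h\sW,\Row(B))\lesssim\sigma\|hD\|$, which also comes from Lemma \ref{lem.gram}.
\end{proof}

\section{Bounds for the real and structured distances}\label{sec.main}

We first turn the subspaces of Theorem \ref{thm.select} into perturbations of the pencil.

\begin{theo}\label{thm.pencil}
Let $A(\la)$ satisfy \eqref{eq.standing}, and let $\nu$ be as in Theorem \ref{thm.select}. Let $\tau>0$ be smaller than a suitable constant depending on $m,n,\kappa$. In each of the following cases there is a pencil $A'(\la)$ over $\FF$ of normal rank at most $r$ with $\|A'-A\|\lesssim\tau$.
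\begin{itemize}
\item[\rm (i)] $\FF=\RR$ and $\sigma\le\tau^2$.
\item[\rm (ii)] $A(\la)$ is structured and $\sigma\le\tau^{3+\nu}$. Here $A'(\la)$ has the same structure.
\item[\rm (iii)] $A(\la)$ is structured, \eqref{eq.even} holds and $\sigma\le\tau^{3+3\nu}$. Here $A'(\la)$ has the same structure and $\rank A'(\zz_*)=\rank A(\zz_*)$.
\end{itemize}
\end{theo}

\begin{proof}
We may assume that the normal rank of $A(\la)$ exceeds $r$. Let $\cY$ and $\cW$ be given by Theorem \ref{thm.select}. For a subspace $\mathcal X$ of row vectors, let $\Pi_{\mathcal X}$ be the orthogonal projector with row space $\mathcal X$, and put $\mathcal X^\circ=\{v: xv^\star=0\text{ for all }x\in\mathcal X\}$.

Proof of item (i). The pencil $A'=A-\Pi_\cY A(I-\Pi_\cW)$ maps $\cY$ into $\cW$, and $\|A'-A\|\lesssim\tau$.

Proof of item (ii). For unit $y\in\cY$, the vectors $yA_i$ are within $O(\tau)$ of both $\cW$ and $\cY^\circ$. So they are within $O(\tau)$ of the orthogonal projection of $\cW$ onto $\cY^\circ$. We replace $\cW$ by this projection, which does not increase its dimension. Now $\cY\subseteq\cW^\circ$. The projectors $\Pi=\Pi_\cY$ and $\Omega=\Pi_{\cW^\circ}$ satisfy $\Pi\Omega=\Omega\Pi=\Pi$ and $\|\Pi A\Omega^\star\|\lesssim\tau$. Define
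\begin{equation}\label{eq.final}
A'=A-\Pi A\Omega^\star-\Omega A\Pi^\star+\Pi A\Pi^\star .
\end{equation}
This pencil is structured and $\|A'-A\|\le3\|\Pi A\Omega^\star\|$. Moreover $\Pi A'\Omega^\star=0$, which means that $A'$ maps $\cY$ into $\cW$.

Proof of item (iii). We first adjust $\cW$, $B$ and $\cY$ so that the correction in \eqref{eq.final} vanishes at $\zz_*$. The bounds in Theorem \ref{thm.select}(iii) are $O(\tau)$. Projecting $\cW$ onto $\Row(B)$ moves its unit vectors by $O(\tau)$, so we may assume $\cW\subseteq\Row(B)$. Put
\[
H=B^+-\Pi_\cW B^+\Pi_\cW^\star .
\]
Then $H^\star=\varsigma H$, $\|H-B^+\|\lesssim\tau$, and $wHw'^\star=0$ for all $w,w'\in\cW$. The column and row spaces of $H$ are contained in those of $B^+$, and they are equal to them because $\tau$ is small. Hence $\widetilde B=H^+$ satisfies $\widetilde B^\star=\varsigma\widetilde B$, $\Row(\widetilde B)=\Row(B)$ and $\|\widetilde B-B\|\lesssim\tau$. Also $vH\widetilde B=v$ for all $v\in\Row(B)$.

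For $y\in\cY$ let $\widetilde y=y-y\widetilde B(I-\Pi_\cW)H$. Then $\|\widetilde y-y\|\lesssim\tau\|y\|$, so these vectors form a subspace $\widetilde\cY$ of the same dimension as $\cY$. We have $\widetilde y\widetilde B=y\widetilde B\,\Pi_\cW\in\cW$. For $w'\in\cW$ it follows that
\[
\widetilde y\,w'^\star=\widetilde y\,(w'H\widetilde B)^\star=(\widetilde y\widetilde B)Hw'^\star=0 .
\]
Thus $\widetilde\cY\subseteq\cW^\circ$. Apply \eqref{eq.final} to the structured pencil $\alpha\widetilde B+\ell B'$, with $\Pi=\Pi_{\widetilde\cY}$ and $\Omega=\Pi_{\cW^\circ}$. Since $\Pi\widetilde B\Omega^\star=0$, the resulting pencil satisfies $A'(\zz_*)=\widetilde B$.
\end{proof}

We can now prove the main result.

\begin{theo}\label{thm.main}
For all integers $r,d\ge1$ there is a constant $C(r,d)$ such that, for all sizes and all $P(\la)\in\cS$,
\begin{equation}\label{eq.main}
\eps_r(P)\le\delta_r(P)\le\delta_r^{\cS}(P)\le C(r,d)\,\|P\|^{1-\theta}\,\eps_r(P)^\theta
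\end{equation}
in each of the following cases:
\begin{itemize}
\item[\rm (i)] $\cS=\RR[\la]^{m\times n}_d$ and $\theta=1/2$;
\item[\rm (ii)] $\cS$ is a classical structure over $\CC$ and $\theta=1/3$;
\item[\rm (iii)] $\cS$ is a classical structure over $\RR$, with $\theta=1/4$ if $d$ is odd and $\theta=1/6$ if $d$ is even.
\end{itemize}
\end{theo}

\begin{proof}
By \eqref{eq.lower}, only the last inequality needs a proof. We first prove it with a constant that may also depend on the size. By homogeneity we assume $\|P\|=1$. We may assume that $\eps_r(P)$ is positive and smaller than any prescribed constant, since otherwise $P(\la)$ itself or the zero matrix is a suitable approximation.

Suppose that $\cS=\RR[\la]^{m\times n}_d$ or that $d$ is odd. Let $A(\la)$ be the pencil of Lemma \ref{lem.lin}. It satisfies \eqref{eq.standing} with $r+p$ in place of $r$ and with $\sigma$ a constant multiple of $\eps_r(P)$. Apply item (i) or (ii) of Theorem \ref{thm.pencil} with $\tau=\sigma^\theta$, and then Lemma \ref{lem.lin}(ii). This gives $Q(\la)\in\cS$ of normal rank at most $r$ with $\|Q-P\|\lesssim\tau$.

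Suppose now that $\cS$ is a classical structure and $d$ is even. The form $\ell P$ has odd degree $d+1$ and norm at most $\sqrt2$. It has a classical structure with the same $\star$ and $J$. Let $A(\la)$ be its pencil from Lemma \ref{lem.lin}. Then $e_{r+p}(A(\zz))\lesssim|\ell(\zz)|\,\eps_r(P)$, and $B=A(\zz_*)$ has rank $p$ and satisfies $\|B^+\|\lesssim1$. So \eqref{eq.even} holds with $\sigma$ a constant multiple of $\eps_r(P)$. Theorem \ref{thm.pencil}(iii) with $\tau=\sigma^\theta$, followed by Lemma \ref{lem.lin}(ii), gives $\widehat Q$ with the structure of $\ell P$ and normal rank at most $r$ such that
\[
\|\widehat Q-\ell P\|\lesssim\tau,\qquad\rank\widehat Q(\zz_*)=0 .
\]
Hence $\widehat Q=\ell Q$, where $Q(\la)\in\cS$ has normal rank at most $r$ and $\|Q-P\|\lesssim\tau$.

It remains to remove the dependence on the size. Fix $d+1$ pairwise nonproportional unit vectors $\zz_j$. Take $r$ dominant left singular vectors of each $P(\zz_j)$, together with their complex conjugates. Let the columns of $U$ be a real orthonormal basis of their span, which has dimension at most $2r(d+1)$. By interpolation at the points $\zz_j$,
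\[
\|(I-UU^T)P\|\le C_d\,\eps_r(P),
\]
where $C_d$ depends only on $d$. In case (i), construct $V$ in the same way from right singular vectors. In the structured cases take $V=U$. Either way, $\|P(I-VV^T)\|\le C_d\,\eps_r(P)$.

The polynomial matrix $\widetilde P=U^TPV$ has the same class as $P$ and at most $2r(d+1)$ rows and columns. It satisfies $\|\widetilde P\|\le\|P\|$, $\eps_r(\widetilde P)\le\eps_r(P)$ and
\[
\|P-U\widetilde PV^T\|\le2C_d\,\eps_r(P)\le2C_d\,\|P\|^{1-\theta}\eps_r(P)^\theta .
\]
If $\widetilde Q$ is the approximation of $\widetilde P$ found above, then $U\widetilde QV^T$ is the required approximation of $P$.
\end{proof}

\begin{cor}\label{cor.main}
In each case of Theorem \ref{thm.main}, $\delta_r^{\cS}(P)\le C(r,d)\,\|P\|^{1-\theta}\,\delta_r(P)^\theta$.
\end{cor}

\begin{rem}
Theorem \ref{thm.main} can be read as a statement about approximate factorizations. For instance, let $P(\la)$ be Hermitian, and let $Q(\la)\neq0$ be the approximation constructed above. If $L_c$ is a minimal basis of the column space of $Q$, then $L_c^*$ is a minimal basis of its row space. The minimal rank factorization of \cite{DDV} therefore takes the form $Q=L_cEL_c^*$, and $E$ is Hermitian because it is unique. So $P=L_cEL_c^*+O(\|P\|^{2/3}\eps_r(P)^{1/3})$, with $E$ of size at most $r\times r$.
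\end{rem}

\subsection{Optimality of the exponents}

In the examples below, the constants may depend on the size and the degree, but not on the small parameters $\tau$, $t$ and $\eta$.

\begin{example}[The square root is optimal]\label{ex.real}
Let $a=2\la^2+\la^6$, $b=1+\la^4$ and $c=1+3\la^4+\la^8$, so that $bc=a^2+1$. Put $H=\left[\begin{smallmatrix}a&b\\c&a\end{smallmatrix}\right]$. For every $2\times2$ pencil $X=[x_{ij}]$,
\begin{equation}\label{eq.detX}
\det(X-H)=(\det X-1)+x_{21}\,b-(\tr X)\,a+x_{12}\,c .
\end{equation}
Write $H=E(I-\la N)^{-1}F$, where $N$ is the $18\times18$ block down shift with $2\times2$ blocks, $F=[\,I_2\ \ 0\,]^T$, and $E$ lists the coefficients of $H$. Consider the real $20\times20$ pencil
\[
P_\tau(\la)=\begin{bmatrix}0&\tau E\\ \tau F&I-\la N\end{bmatrix},\qquad 0<\tau\le1 .
\]
If the zero block is replaced by $\tau^2X$, the Schur complement is $\tau^2(X-H)$. By \eqref{eq.detX}, it is singular for $X=\diag(\mathrm i,-\mathrm i)$. Hence $\delta_{19}(P_\tau)\le\sqrt2\,\tau^2$.

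Suppose that a real singular pencil lies within $\eta\tau$ of $P_\tau$, with $\eta$ small. Write its $(1,1)$ block as $\tau^2X$, and put $M=1+\|X\|$. On the unit circle its Schur complement is $\tau^2(X-H+O(\eta))$, so $\det(X-H)=O(\eta M)$ there. The four terms in \eqref{eq.detX}, when nonzero, have degrees in the disjoint ranges $0$--$2$, $4$--$5$, $6$--$7$ and $8$--$9$. Thus their sum is an injective linear function of the coefficients of $\det X-1$, $x_{21}$, $\tr X$ and $x_{12}$, and all of these are $O(\eta M)$. At $\la=\pm1$ the matrix $X(\la)$ is real, and so
\[
\|X(\la)\|^2+2=(\tr X)^2+(x_{12}-x_{21})^2-2(\det X-1)=O(\eta M^2).
\]
Averaging over $\la=\pm1$ gives $\|X\|^2+2=O(\eta M^2)$, which is impossible for small $\eta$. So the real distance is at least a constant times $\tau$, whereas the complex distance is $O(\tau^2)$. \qed
\end{example}

\begin{example}[The cube root is optimal]\label{ex.herm}
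Fix integers $a\ge1$ and $N\ge2$. Let $g_0$ be a real monic polynomial of degree $N$ with $N$ distinct nonzero real roots and $g_0'(0)=0$. To obtain one, take any monic polynomial with $N$ simple real roots and translate one of its critical points to the origin. For small $t>0$ put $\beta=t^N$, $g(\la)=t^Ng_0(\la/t)$ and
\[
P_t(\la)=\begin{bmatrix}\la^{2a}g&\beta\la^{a-1}g\\ \beta\la^{a-1}g&\beta^2(g-g(0))/\la^2\end{bmatrix}.
\]
This is a real symmetric polynomial matrix of degree $d=N+2a$, and $\|P_t\|\to1$ as $t\to0$.

We have $g(0)=\beta g_0(0)$ and $\det P_t=-\beta^2g(0)\la^{2a-2}g$. Dividing the determinant by the entries of the first row, we get
\[
\sigma_2(P_t(\la))\le|g(0)|\min\{\beta^2|\la|^{-2},\ \beta|\la|^{a-1}\}\le|g(0)|\,\beta^{2-2/(a+1)} .
\]
Subtracting $\beta g(0)\la^{a-1}$ from the $(1,2)$ entry makes the determinant vanish. Therefore
\begin{equation}\label{eq.exupper}
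\eps_1(P_t)=O\bigl(\beta^{3-2/(a+1)}\bigr),\qquad\delta_1(P_t)=O(\beta^2).
\end{equation}

Suppose that $Q=\left[\begin{smallmatrix}u&v\\v^\star&w\end{smallmatrix}\right]$ is complex symmetric or Hermitian, with $uw=vv^\star$ and $\|Q-P_t\|\le\eta t^d$. The coefficients of $t^{-d}u(tx)$ are within $\eta$ of those of $x^{2a}g_0(x)$. Fix disjoint discs in the $x$-plane centered at $0$ and at the roots of $g_0$. For small $\eta$, the polynomial $u(tx)$ has $2a$ roots in the first disc and one root in each of the others. The discs are symmetric about the real axis, so $v(tx)$ and $v^\star(tx)$ have equally many roots in each of them. Since $u$ divides $vv^\star$, the polynomial $v$ has at least $N+a$ roots of modulus $O(t)$.

On the other hand, $v/\beta\to\la^{N+a-1}$ as $t\to0$. By Rouch\'e's theorem, $v$ has exactly $N+a-1$ roots in the unit disc for small $t$. This contradiction shows that
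\begin{equation}\label{eq.exlower}
\delta_1^{\cS}(P_t)\ge\eta\,\beta^{1+2a/N}
\end{equation}
for small $t$, where $\cS$ is the real symmetric, the complex symmetric or the Hermitian structure. \qed
\end{example}

\begin{theo}\label{thm.sharp}
The following statements hold whatever the constants $C(r,d)$ are.
\begin{itemize}
\item[\rm (i)] For real $20\times20$ pencils and $r=19$, the upper bounds in \eqref{eq.main} and in Corollary \ref{cor.main} fail for every $\theta>1/2$.
\item[\rm (ii)] Consider the real or complex symmetric structure, or any classical structure with $\star=*$. For every $\theta>1/3$, the upper bound in \eqref{eq.main} fails for $2\times2$ polynomial matrices of some degree with $r=1$. It also fails for $n\times n$ pencils of some size with $r=n-1$.
\item[\rm (iii)] For the structures in item {\rm (ii)} and every $\theta>1/2$, the bound in Corollary \ref{cor.main} fails for $2\times2$ polynomial matrices of some degree.
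\end{itemize}
\end{theo}

\begin{proof}
Item (i) follows from Example \ref{ex.real}. For the symmetric and Hermitian structures, the statements about $2\times2$ polynomial matrices follow from \eqref{eq.exupper} and \eqref{eq.exlower} by taking first $a$ and then $N$ large.

For pencils, take $N$ odd and let $A_t$ be the linearization of $P_t$ from Lemma \ref{lem.lin}. It has size $n=2d$, with $p=n-2$. The lemma gives $\eps_{n-1}(A_t)\lesssim\eps_1(P_t)$ and, for small $t$, $\delta_{n-1}^{\cS}(A_t)\gtrsim\beta^{1+2a/N}$.

Finally, every classical structure with $\star=*$ is obtained from the Hermitian one by multiplication by $\mathrm i$, the substitution $\la\mapsto\mathrm i\la$, and a real rotation of $\zz$, each applied if needed. These operations preserve $\eps_r$ and the normal rank, and they change norms by factors bounded in terms of $d$.
\end{proof}

The last example shows that Corollary \ref{cor.main} is not a formal consequence of invariance under an involution. Block diagonal pencils are also the fixed points of a norm and rank preserving involution, but they admit no exponent that is independent of the size.

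\begin{example}\label{ex.block}
Let $N$ be the $n\times n$ upper triangular nilpotent Jordan block, and let
\[
P_\tau(\la)=\diag(\tau I+\la N,\ \tau\la I+N).
\]
The $(1,n)$ entries of the inverses of the two blocks are $(-\la)^{n-1}/\tau^n$ and $(-1)^{n-1}/(\tau\la)^n$. Their product is $1/(\tau^{2n}\la)$. Therefore placing $\tau^n$ and $\tau^n\la$ in position $(n,1)$ of the two off-diagonal blocks makes the pencil singular, and $\delta_{2n-1}(P_\tau)\le\sqrt2\,\tau^n$. A block diagonal perturbation that makes $P_\tau$ singular must make one of the two coefficients $\tau I$ singular, so its norm is at least $\tau$. \qed
\end{example}

\section{Conclusions}\label{sec.concl}

We have shown that the singular values of the values of a polynomial matrix bound its real and structured distances to bounded rank from both sides, with exponents that do not deteriorate as the size, the degree or the rank grows. The optimal exponent is $1/2$ for real polynomial matrices and $1/3$ for complex symmetric and Hermitian ones. In particular, a real or classically structured polynomial matrix that is very close to one of low rank is also close to one of low rank in its own class, with only a fixed loss in the exponent.

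Three questions remain open. The first is whether $C(r,d)$ can be taken polynomial in $r$ and $d$, which would require above all an effective version of Lemma \ref{lem.sketch}. The second is to find the optimal exponents for the remaining structures. For real symmetric polynomial matrices of odd degree, our results place this exponent in $[1/4,1/3]$. The third is whether the cube root in Corollary \ref{cor.main} can be replaced by a square root for complex symmetric and Hermitian polynomial matrices. By Theorem \ref{thm.sharp}(ii), a proof of this would need more information than the value of $\eps_r(P)$.

\end{document}
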